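\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof for the learning-based distributed observer
of a bounded nonlinear leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distributed observer of Wang, Meng, Zhang and Lewis recovers the state of a
bounded, linearly parameterized nonlinear leader and, under persistent excitation,
its parameters. The followers communicate over an undirected graph, and each is
reachable from the leader. This paper gives a short, self-contained proof of that
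theorem. The nonlinear mismatch of the whole network is charged to the single node
with the largest neighborhood error, which yields boundedness. All convergence
statements are then read off from the limit solutions, on which the monotone coupling
gains are constant. The regressor need only be locally Lipschitz, and the gain function
is given by a formula that depends on the regressor alone. For a $C^2$ regressor, the
same limit argument recovers the application to Euler--Lagrange followers.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In a knowledge-based leader-following network \citep{WS06}, the followers must
reproduce the motion of a leader whose parameters none of them knows. One way to do
this is to equip each follower with an adaptive observer driven by the estimates of
its neighbors. For linear leaders, such an observer was designed by \citet{WH19}.

\citet{WMZL} treated nonlinear leaders $\dot v=\phi(v)\omega$ with bounded
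trajectories, over undirected follower graphs. They assume no global Lipschitz or
quadratic condition. Instead, each adaptive coupling gain is multiplied by a nonlinear
function of the neighborhood error, a structure that also appears in the protocols of
\citet{LWDR15} for linear agents. Their main result, Theorem~1, states that this
function can be chosen so that all signals are bounded, the state estimates converge,
and the parameter estimates converge under persistent excitation. (We use the
numbering of the arXiv version.)

Their proof is the only one known to us. It applies two general lemmas on majorizing
functions of several variables to obtain a node-by-node bound on the nonlinearity
(their Lemmas~1--3), and inserts this bound into a Lyapunov derivative by the
$\mathcal S$-procedure. It then computes and bounds two second derivatives in order to
apply Barbalat's lemma twice. Parameter convergence is obtained from Lemma~2.4 of
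\citet{CH15}.

We keep their observer and Lyapunov function, and replace all of these steps by two
observations.
\begin{enumerate}
\item No node-by-node splitting is needed. Every estimation error is at most a constant
times the largest neighborhood error, so the damping at the node where that maximum
occurs absorbs the mismatch of the entire network.
\item The leader and the observers together form an autonomous system in which the
coupling gains are monotone. On a limit of time shifts of a bounded solution these
gains are constant, and every asserted limit follows by substitution into the equations.
\end{enumerate}
The proof uses no second derivatives, and its only tool beyond the basic existence
theory for differential equations is Gr\"onwall's inequality. It also gives slightly
more than the original statement: $\phi$ need only be locally Lipschitz, and one gain
function serves all admissible graphs.

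The second observation is an instance of the invariance principle of \citet{LaS60};
see \citet{Art78} for the related method of limiting equations. For a single
drive--response pair, the principle was applied to parameter identification by
\citet{Hua04} and examined further by \citet{LM07}. Those arguments use a uniform
Lipschitz constant to obtain boundedness, and the first observation takes its place
here. The use of an adaptive gain to dominate an unknown multiple of a known function
is also classical; see, for example, \citet{Rya91}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:obs} constructs the gain and
proves the theorem. Section~\ref{sec:EL} treats Euler--Lagrange followers, and
Section~\ref{sec:con} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces,
$\otimes$ is the Kronecker product, and $\col(\cdot)$ stacks vectors. When its node
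index is dropped, a follower signal is stacked over the followers; for example,
$z=\col(z_1,\dots,z_N)$.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Graph theory}

The followers are the nodes $1,\dots,N$ and the leader is node $N+1$. Follower $i$
receives information from the set of nodes $\bar{\mathcal N}_i$.

\begin{ass}\label{a:graph}
The links between followers are undirected, and every follower can be reached from the
leader along a path.
\end{ass}

Let $H$ be the graph Laplacian with the leader's row and column removed. It is
symmetric, and
\[
y^THy=\sum_{\text{follower edges }\{i,j\}}(y_i-y_j)^2
+\sum_{i:\,N+1\in\bar{\mathcal N}_i}y_i^2 .
\]
By Assumption~\ref{a:graph} this vanishes only at $y=0$, so $H$ is positive definite.

\subsection{Problem formulation}

The leader is
\begin{equation}\label{leader}
\dot v=\phi(v)\omega,\qquad v\in\R^m,
\end{equation}
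with a known regressor $\phi:\R^m\to\R^{m\times l}$ and an unknown constant
$\omega\in\R^l$.

\begin{ass}\label{a:leader}
The map $\phi$ is locally Lipschitz, and $v(t)$ exists and is bounded on $[0,\infty)$.
\end{ass}

Both assumptions hold in the setting of \citet{WMZL}, where the regressor is smooth.
The task is for each follower to estimate $v$ and $\omega$ from neighborhood
information. Estimating $\omega$ calls for the usual excitation condition.

\begin{defi}
The signal $\phi^T(v)$ is persistently exciting if there are $\epsilon,t_0,T_0>0$
such that, for all $t\ge t_0$,
\begin{equation}\label{PE}
\frac1{T_0}\int_t^{t+T_0}\phi^T(v(s))\phi(v(s))\,ds\ge\epsilon I_l .
\end{equation}
\end{defi}

We need one textbook fact. A \emph{limit point} of $x(\cdot)$ is a limit of $x(t_j)$
along some sequence $t_j\to\infty$.

\begin{lem}\label{l:limit}
Let $x(t)$, $t\ge0$, be a bounded solution of $\dot x=F(x)$, where $F:\R^d\to\R^d$ is
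locally Lipschitz.
\begin{enumerate}
\item[(i)] If $t_j\to\infty$ and $x(t_j)$ converges, then $x(t_j+s)$ converges,
uniformly for $s$ in bounded subsets of $[0,\infty)$, to a solution $x^*(s)$ of the
same equation. We call $x^*$ a limit solution.
\item[(ii)] If a continuous function $g$ vanishes at every limit point, then
$g(x(t))\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $F$ on a ball containing the trajectory.
Gr\"onwall's inequality gives
$\|x(t_j+s)-x(t_{j'}+s)\|\le e^{\ell s}\|x(t_j)-x(t_{j'})\|$. So the shifts converge
as stated, and their limit satisfies the integral form of the equation. Part (ii)
holds because every sequence $t_j\to\infty$ has a subsequence along which $x(t_j)$
converges.
\end{proof}

\section{Learning-based distributed observer}\label{sec:obs}

\subsection{Observer and gain design}

With $\hat v_{N+1}=v$ and a constant $\mu>0$, the observer of \citet{WMZL} at follower
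$i$ is
\begin{subequations}\label{obs}
\begin{align}
\dot{\hat v}_i&=\phi(\hat v_i)\hat\omega_i+\hat\kappa_i\rho_i(z_i)z_i,
\qquad z_i=\sum\nolimits_{j\in\bar{\mathcal N}_i}(\hat v_j-\hat v_i),\label{obs:v}\\
\dot{\hat\omega}_i&=\mu\phi^T(\hat v_i)z_i,\label{obs:w}\\
\dot{\hat\kappa}_i&=\rho_i(z_i)\|z_i\|^2.\label{obs:k}
\end{align}
\end{subequations}

For $r\ge0$, let $L(r)$ be the least Lipschitz constant of $\phi$ on the closed ball of
radius $r$ about the origin. The function $L$ is finite and nondecreasing. Call the
gain functions $\rho_i:\R^m\to(0,\infty)$ \emph{admissible} if they are locally
Lipschitz and, for every $a>0$, there is $b>0$ such that
\begin{equation}\label{adm}
L(a+a\|\zeta\|)\le b\,\rho_i(\zeta)\qquad\text{for all }\zeta\in\R^m
\text{ and all }i.
\end{equation}
The constant $a$ will contain the unknown size of the leader and of the graph. Since
a square eventually exceeds every affine function, the designer need not know it.

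\begin{lem}\label{l:gain}
Let $\eta\ge0$ be a $C^\infty$ function on $\R$, supported in $[0,1]$, with integral
one. Then
\begin{equation}\label{gain}
\rho(\zeta)=1+\int_0^\infty L(s)\,\eta(s-\|\zeta\|^2)\,ds
\end{equation}
is $C^\infty$, satisfies $\rho\ge1$, and the choice $\rho_1=\dots=\rho_N=\rho$ is
admissible.
\end{lem}

\begin{proof}
Smoothness follows by differentiating under the integral. Put $r=\|\zeta\|$. Since $L$
is nondecreasing, $\rho(\zeta)\ge1+L(r^2)$. For $R=\max\{r,a+1\}$ we have
$a+ar\le(R-1)(R+1)\le R^2$. Hence
\[
L(a+ar)\le\max\{L(r^2),L((a+1)^2)\}\le\big[1+L((a+1)^2)\big]\rho(\zeta).
\]
\end{proof}

\begin{rem}
If $\phi$ is polynomial of degree $m_0\ge1$, then $L(r)\le C(1+r)^{m_0-1}$ for some
$C$. Thus any locally Lipschitz gains with
$\rho_i(\zeta)\ge\delta(1+\|\zeta\|)^{m_0-1}$, $\delta>0$, are admissible. This covers
the gains of degree $2m_0-2$ in Remark~2 of \citet{WMZL}, and shows that half that
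degree is enough. For a Van der Pol leader, $m_0=3$ and one may take
$\rho_i(\zeta)=1+\|\zeta\|^2$.
\end{rem}

\subsection{Convergence analysis}

Put $\tilde v_i=\hat v_i-v$, $\tilde\omega_i=\hat\omega_i-\omega$ and
$\Delta_i=[\phi(\hat v_i)-\phi(v)]\omega$. Then
\begin{equation}\label{err}
z=-(H\otimes I_m)\tilde v,\qquad
\dot{\tilde v}_i=\phi(\hat v_i)\tilde\omega_i+\Delta_i+\hat\kappa_i\rho_i(z_i)z_i .
\end{equation}
The following theorem, with the gain \eqref{gain}, contains Theorem~1 of
\citet{WMZL}.

\begin{thm}\label{t:main}
Let Assumptions~\ref{a:graph} and~\ref{a:leader} hold, and let the $\rho_i$ be
admissible. In particular, they may all equal the smooth function $\rho\ge1$ in
\eqref{gain}, which depends only on $\phi$. Then, for every $\mu>0$ and all
$\hat v_i(0)\in\R^m$, $\hat\omega_i(0)\in\R^l$, $\hat\kappa_i(0)\in\R$, the solution
of \eqref{obs} exists and is bounded on $[0,\infty)$, and as $t\to\infty$,
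\begin{equation}\label{limits}
\tilde v_i\to0,\qquad \dot{\tilde v}_i\to0,\qquad
\dot{\tilde\omega}_i\to0,\qquad \phi(\hat v_i)\tilde\omega_i\to0 .
\end{equation}
If in addition $\phi^T(v)$ is persistently exciting, then $\tilde\omega_i\to0$.
\end{thm}

\begin{proof}
The vector $x=\col(v,\hat v,\hat\omega,\hat\kappa)$ solves the autonomous, locally
Lipschitz system \eqref{leader}, \eqref{obs}. Consider its maximal solution.

\emph{Boundedness.} Fix $a\ge\max\{\sup_t\|v(t)\|,\sqrt N\|H^{-1}\|\}$, take $b$ from
\eqref{adm}, and set $c=Nab\|\omega\|$. At a given time, let $k$ be a node at which
$r=\max_i\|z_i\|$ is attained. By \eqref{err}, $\|\tilde v_i\|\le ar$ for every $i$.
Thus $v$ and all the $\hat v_i$ lie in the ball of radius $a+ar$, and
\begin{equation}\label{key}
\Big|\sum_i z_i^T\Delta_i\Big|
\le Nr\cdot L(a+ar)\,ar\|\omega\|
\le c\,\rho_k(z_k)\|z_k\|^2
\le c\sum_i\dot{\hat\kappa}_i .
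\end{equation}
Let
\[
V=\frac12\Big[\tilde v^T(H\otimes I_m)\tilde v+\mu^{-1}\|\tilde\omega\|^2
+\sum_i(\hat\kappa_i-c)^2\Big].
\]
By \eqref{obs}, \eqref{err} and \eqref{key},
\[
\dot V=\sum_i\Big[-z_i^T\dot{\tilde v}_i+z_i^T\phi(\hat v_i)\tilde\omega_i
+(\hat\kappa_i-c)\dot{\hat\kappa}_i\Big]
=-\sum_i z_i^T\Delta_i-c\sum_i\dot{\hat\kappa}_i\le0 .
\]
Since $H$ is positive definite and $v$ is bounded, $x$ is bounded. It therefore exists
for all $t\ge0$.

\emph{Convergence.} Take any limit point $\lim_j x(t_j)$, and mark by a star the
signals of the corresponding limit solution in Lemma~\ref{l:limit}(i). Each
$\hat\kappa_i$ is nondecreasing and bounded, so it converges, and $\hat\kappa_i^*$ is
constant. Now \eqref{obs:k} gives $z^*\equiv0$. By \eqref{obs:w}, each
$\tilde\omega_i^*$ is constant. The first identity in \eqref{err} gives
$\tilde v^*\equiv0$, and the second then reduces to
\begin{equation}\label{kernel}
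\phi(v^*(s))\,\tilde\omega_i^*=0\qquad\text{for all }s\ge0 .
\end{equation}
The four quantities in \eqref{limits} are continuous functions of $x$. Taking $s=0$,
we see that they vanish at every limit point, so Lemma~\ref{l:limit}(ii) proves
\eqref{limits}.

Under persistent excitation, \eqref{PE}, uniform convergence on $[0,T_0]$ and
\eqref{kernel} give
\begin{equation}\label{PEstep}
\epsilon T_0\|\tilde\omega_i^*\|^2
\le\lim_{j\to\infty}\int_0^{T_0}\|\phi(v(t_j+s))\tilde\omega_i^*\|^2ds=0 .
\end{equation}
Thus $\tilde\omega_i$ also vanishes at every limit point, and so tends to zero.
\end{proof}

\begin{rem}
For parameter convergence it is enough that \eqref{PE} hold, with fixed $\epsilon$ and
$T_0$, along one sequence $t_j\to\infty$, however sparse. Pass to a subsequence on
which $x(t_j)$ converges. Then \eqref{PEstep} gives $\tilde\omega(t_j)\to0$. Since
$V$, $\tilde v$ and $\hat\kappa$ converge, so does $\|\tilde\omega\|$, and its limit
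must be zero. For relaxations of this kind in linear gradient estimators, see
\citet{BO17}.
\end{rem}

\section{An application to Euler--Lagrange followers}\label{sec:EL}

The limit argument also proves Theorem~2 of \citet{WMZL}. Nothing in this section is
needed for Theorem~\ref{t:main}.

\subsection{Problem formulation and control law}

The followers
\begin{equation}\label{EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\R^n,
\end{equation}
are to track the output $Ev$, where $E\in\R^{n\times m}$ is known. We make the usual
assumptions. The matrix $M_i$ is symmetric and uniformly positive definite,
$\dot M_i-2C_i$ is skew-symmetric, and
$M_iw+C_iu+G_i=Y_i(q_i,\dot q_i,w,u)\theta_i$ for all $w,u\in\R^n$, with $Y_i$ known
and $\theta_i$ an unknown constant. The functions $M_i,C_i,G_i,Y_i$ are $C^1$.

The controller of \citet{WMZL}, which is of the type introduced by \citet{SL87}, is
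\begin{equation}\label{ctrl}
\begin{gathered}
\tilde q_i=q_i-E\hat v_i,\qquad
u_i=E\phi(\hat v_i)\hat\omega_i-\alpha\tilde q_i,\qquad s_i=\dot q_i-u_i,\\
\tau_i=-K_is_i+Y_i\hat\theta_i,\qquad
\dot{\hat\theta}_i=-\Gamma_iY_i^Ts_i .
\end{gathered}
\end{equation}
Here $\alpha>0$, the matrices $K_i$ and $\Gamma_i$ are symmetric positive definite,
and $Y_i=Y_i(q_i,\dot q_i,\dot u_i,u_i)$, with $\dot u_i$ computed from \eqref{obs}.

\subsection{Stability analysis}

\begin{thm}\label{t:EL}
Under Assumptions~\ref{a:graph} and~\ref{a:leader} and the above assumptions on
\eqref{EL}, let $\phi$ be $C^2$, the $\rho_i$ admissible and $\mu>0$. For all initial
states of the followers, observers and controllers, the closed-loop solution is
bounded on $[0,\infty)$, and $q_i-Ev\to0$, $\dot q_i-E\dot v\to0$. Excitation is not
required.
\end{thm}

\begin{proof}
The closed loop, including the leader, is autonomous and locally Lipschitz. With
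$\tilde\theta_i=\hat\theta_i-\theta_i$, it satisfies
\begin{equation}\label{cl}
M_i\dot s_i=-(C_i+K_i)s_i+Y_i\tilde\theta_i,\qquad
\dot{\tilde q}_i+\alpha\tilde q_i=s_i-\hat\kappa_i\rho_i(z_i)Ez_i .
\end{equation}
By skew-symmetry,
$V_i=\frac12(s_i^TM_is_i+\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i)$ has derivative
$-s_i^TK_is_i$. Hence $s_i$ and $\hat\theta_i$ are bounded. By Theorem~\ref{t:main},
the stable filter in \eqref{cl} has a bounded input. So $\tilde q_i$ is bounded, and
then so are $q_i$, $u_i$ and $\dot q_i$. The solution is therefore bounded and global.

Since $V_i$ converges, it is constant on every limit solution, which forces
$s_i^*\equiv0$. Lemma~\ref{l:limit}(ii) gives $s_i\to0$. The filter input thus tends
to zero, and so do $\tilde q_i$ and $\dot{\tilde q}_i$. Finally,
$q_i-Ev=\tilde q_i+E\tilde v_i$, and $\tilde v_i,\dot{\tilde v}_i\to0$ by
\eqref{limits}.
\end{proof}

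\section{Conclusion}\label{sec:con}

For a bounded leader with a locally Lipschitz regressor, the convergence theorem of
\citet{WMZL} follows from one estimate at the node of largest neighborhood error and
one passage to a limit solution. The gain function can be chosen from the regressor
alone. As in the original proof, the derivative of $V$ is computed using the symmetry
of $H$, so directed follower graphs are not covered.

\end{document}
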